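\documentclass[12pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Max-affine regression via gradient descent: a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim and Lee on the local linear convergence of gradient descent for max-affine regression. The assumptions, the initialization radius, the sample size, and the uniformity over the ground truth are the same as theirs. The proof treats each update as a linear least squares step with perturbed data and ends in a single scalar recursion. Its tools are textbook VC theory, Markov's inequality, and one covering argument. One correction to the original statement is unavoidable: its noise term omits a dependence on the probability of the rarest affine piece, and is false as printed even for Gaussian covariates. We prove the theorem with the smallest coefficient of that term that the assumptions permit, up to a constant. For balanced models with Gaussian covariates, this is the printed bound.
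\end{abstract}

\section{Introduction}

In \emph{max-affine regression}, one estimates the parameters of a convex piecewise linear function from $n$ observations
\begin{equation}
\label{eq:model}
y_i=\max_{j\in[k]}\left(\ip{\mb x_i}{\mb\theta_j^\star}+b_j^\star\right)+z_i,\qquad i\in[n],
\end{equation}
with covariates $\mb x_i\in\R^d$ and noise $z_i$. The least squares loss for this model is neither convex nor smooth. Magnani and Boyd \cite{MB} proposed \emph{alternating minimization} (AM) for it, and Ghosh et al.\ \cite{G19,G22} proved that AM converges locally at a linear rate. Kim and Lee \cite[Theorem~2.1]{KL} then gave a corresponding theorem for \emph{gradient descent} (GD) with a constant step size.\footnote{All comments on \cite{KL} refer to the arXiv text of August 2023.}

Their proof imports a bound on partial sums of outer products \cite[Theorem~5.7]{TV} and a bound on the probability of a thin wedge \cite[Lemma~17]{G19}. It continues with four more supporting lemmas and three estimates of the partial gradients, one of which uses Dudley's inequality. It then analyzes the iteration twice: block by block to confine the iterates, and in the Euclidean norm to obtain the contraction. This paper gives a direct proof that quotes none of these results.

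\subsection{Main results}

As in \cite{G19,KL}, the covariates are independent and share the law of a random vector $\mb x$ with the following two properties.

\begin{assumption}[Sub-Gaussianity]
\label{as:subg}
Every unit vector $\mb u\in\R^d$ satisfies $\|\ip{\mb u}{\mb x}\|_{\psi_2}\le\eta$.
\end{assumption}

\begin{assumption}[Anti-concentration]
\label{as:anti}
Every unit vector $\mb u\in\R^d$ satisfies
\[
\P\left((\ip{\mb u}{\mb x}+w)^2\le\epsilon\right)\le(\gamma\epsilon)^\zeta,\qquad\forall w\in\R,\ \forall\epsilon>0.
\]
\end{assumption}

\noindent The noise variables are independent of each other and of the covariates. They are $\sigma$-sub-Gaussian, that is, $\E e^{sz_i}\le e^{\sigma^2s^2/2}$ for all $s\in\R$. Each affine piece attains the maximum in \eqref{eq:model} with probability at least $\pi_{\min}$. For a failure probability $\delta$, put
\[
D:=kd\log(n/d)+\log(k/\delta).
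\]

\begin{theorem}[Informal]
Under the hypotheses of \cite[Theorem~2.1]{KL}, GD with a constant step size converges linearly to within distance $O(B\sigma\sqrt{D/n})$ of the ground truth, where
\[
B^2=\pi_{\min}^{-(1+\zeta^{-1})}\log(e/\pi_{\min}).
\]
For standard Gaussian covariates one can take $B^2=\pi_{\min}^{-3}$.
\end{theorem}

The statement printed in \cite{KL} has $B^2=k^3$ regardless of $\pi_{\min}$. We do not prove that bound in general, because it is false.

\begin{theorem}[Informal]
No coefficient $B$ independent of $\pi_{\min}$ is valid, even for $k=2$ and Gaussian covariates. Over the distributions allowed by Assumptions~\ref{as:subg} and \ref{as:anti}, the first value of $B$ above is optimal up to a constant for every $k\ge2$ and every $\pi_{\min}\le1/k$.
\end{theorem}

\subsection{Related Work}

\noindent\textbf{Relation to earlier analyses of max-affine regression: }
We keep several ideas from previous proofs. The error caused by a sample assigned to the wrong piece is dominated by the parameter error, and a small set of samples carries little energy in any direction. These two observations appear in the work of Tan and Vershynin \cite{TV} on phase retrieval and in \cite{G19,KL}. Our lower bound on the design matrix uses the small-ball method \cite{KM}, as does the one in \cite{KL}. Projecting the noise and taking a union bound over partitions follows the analysis of AM in \cite{G19,G22}. Ghosh et al.\ also pointed out that the estimation error should depend on $\pi_{\min}$ \cite[Section~2.1]{G19}, and the order $\pi_{\min}^{-3}$ appears in their Gaussian bound for AM \cite{G22}. Later papers treat sparse models \cite{KKL} and differences of max-affine functions \cite{KjL}. They study different iterations, with a data-dependent step size for each block.

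\medskip
\noindent\textbf{Relation to the Landweber iteration: }
In inverse problems, GD for nonlinear least squares is called the Landweber iteration. Hanke, Neubauer, and Scherzer \cite{HNS} analyzed it under the tangential cone condition, which bounds the linearization error by a fraction of the change in the output. Clason and Nhu \cite{CN} treated nonsmooth maps. Our one-step inequality \eqref{eq:energy} is the standard monotonicity computation of that theory, and Lemma~\ref{lem:local} verifies a condition of this type for the max-affine model.

\subsection{Organizations and Notations}

Section~\ref{sec:gd} states the theorem and compares it with \cite{KL}, and Section~\ref{sec:discussion} concludes. The complete proof occupies Appendices~\ref{sec:tools}--\ref{sec:proof}. Appendix~\ref{sec:lower} contains the lower bounds and is not needed for that proof.

We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, and $a_+=a\vee0$. Stacking two column vectors gives $[\mb a;\mb b]$. The Euclidean and spectral norms are $\|\cdot\|_2$ and $\|\cdot\|$, and $\|X\|_{\psi_2}=\inf\{\tau>0:\E e^{X^2/\tau^2}\le2\}$. Following \cite{KL}, we call a constant absolute if it depends only on $\eta,\gamma,\zeta$. The symbols $\lesssim$ and $\gtrsim$ hide such constants.

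\section{Convergence analysis of gradient descent}
\label{sec:gd}

Let $\mb\xi=[\mb x;1]$, $\mb\xi_i=[\mb x_i;1]$, $\mb\beta_j=[\mb\theta_j;b_j]$, and $\mb\beta=[\mb\beta_1;\dots;\mb\beta_k]$. The \emph{label} of a point $\mb w\in\R^d$ under $\mb\beta$ is the smallest $j$ that maximizes $\ip{[\mb w;1]}{\mb\beta_j}$. The points with label $j$ form the \emph{cell} $\mathcal C_j(\mb\beta)$. Write $j_i$ for the label of $\mb x_i$ under $\mb\beta$, and define $\mb A_{\mb\beta}\in\R^{n\times k(d+1)}$ by
\[
(\mb A_{\mb\beta}\mb h)_i=\ip{\mb\xi_i}{\mb h_{j_i}},\qquad\mb h=[\mb h_1;\dots;\mb h_k].
\]
The least squares loss is $\frac1{2n}\|\mb A_{\mb\beta}\mb\beta-\mb y\|_2^2$. In this notation, the GD iteration of \cite{KL} with step size $\mu$ reads
\begin{equation}
\label{eq:gd}
\mb\beta^{t+1}=\mb\beta^t-\frac\mu n\,\mb A_{\mb\beta^t}^\top\left(\mb A_{\mb\beta^t}\mb\beta^t-\mb y\right).
\end{equation}

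Given $\pi_{\min},\kappa>0$, we consider all ground-truth vectors $\mb\beta^\star$ with
\begin{equation}
\label{eq:truth}
\min_{j\in[k]}\P\left(\mb x\in\mathcal C_j(\mb\beta^\star)\right)\ge\pi_{\min}
\qquad\text{and}\qquad
\min_{j\ne l}\|\mb\theta_j^\star-\mb\theta_l^\star\|_2\ge\kappa.
\end{equation}
In particular, $\pi_{\min}\le1/k$. Both the rate and the final error are governed by the largest number $\lambda$ such that
\begin{equation}
\label{eq:lambda}
\P\left(\ip{\mb\xi}{\mb v}^2<\frac{2\lambda}{\pi_{\min}}\|\mb v\|_2^2\right)\le\frac{\pi_{\min}}4,\qquad\forall\mb v\in\R^{d+1}.
\end{equation}
Lemma~\ref{lem:lambda} shows that
\begin{equation}
\label{eq:lambdabound}
\frac{\pi_{\min}^{1+\zeta^{-1}}}{\log(e/\pi_{\min})}\lesssim\lambda\le\frac{\pi_{\min}}2.
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:subg} and \ref{as:anti}, there are absolute constants $C,C',R,\mu_0>0$ with the following property. Let $\delta\in(0,1/e)$ and
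\[
\rho:=\frac{R\pi_{\min}^{\zeta^{-1}(1+\zeta^{-1})}}{4k^{\zeta^{-1}}}\cdot\log^{-1/2}\left(\frac{k^{\zeta^{-1}}}{R\pi_{\min}^{\zeta^{-1}(1+\zeta^{-1})}}\right)\wedge\frac14.
\]
Suppose that $n\ge3d$ and\footnote{The convention $n\ge3d$ ensures $\log(n/d)\ge1$. It is implicit in \cite{KL}, since \eqref{eq:sample} alone can hold with $n\le d$.}
\begin{equation}
\label{eq:sample}
n\ge C\pi_{\min}^{-2(1+\zeta^{-1})}\left(k^{1.5}\pi_{\min}^{-(1+\zeta^{-1})}\vee\frac\sigma{\kappa\rho}\right)^2D.
\end{equation}
Then, with probability at least $1-\delta$, the iterates \eqref{eq:gd} obey
\begin{equation}
\label{eq:main}
\|\mb\beta^t-\mb\beta^\star\|_2\le\nu^t\|\mb\beta^0-\mb\beta^\star\|_2+C'\sigma\sqrt{\frac D{\lambda n}},\qquad\nu:=\sqrt{1-\frac{\mu\lambda}2},
\end{equation}
simultaneously for all $t\in\mathbb N$, all $\mu\in(0,\mu_0]$, all $\mb\beta^\star$ satisfying \eqref{eq:truth}, and all $\mb\beta^0$ in
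\[
\mathcal N(\mb\beta^\star):=\Big\{\mb\beta:\max_{j\in[k]}\|\mb\beta_j-\mb\beta_j^\star\|_2\le\kappa\rho\Big\}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{sec:proof}.
\end{proof}

The hypotheses are those of \cite[Theorem~2.1]{KL}. The conclusions and the proofs compare as follows.

\begin{itemize}
\item First, the printed noise term has $k^{3/2}$ where \eqref{eq:main} has $\lambda^{-1/2}$. For standard Gaussian covariates and $\pi_{\min}\gtrsim1/k$, we have $\lambda^{-1/2}\lesssim k^{3/2}$ by Remark~\ref{rem:gauss}, so the printed bound follows. It also follows in general if $C'$ is allowed to depend on $\pi_{\min}$. The derivation in \cite{KL} reaches the coefficient $\sqrt k\,\pi_{\min}^{-(1+\zeta^{-1})}$ before an invalid simplification in its last display. By \eqref{eq:lambdabound}, our coefficient improves on that one, and Appendix~\ref{sec:lower} shows that it is optimal in the worst case.

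\item Second, $\nu$ depends on $\pi_{\min}$. This is also so in \cite{KL}, as a footnote there explains, and it is necessary by Remark~\ref{rem:nu}. The proof in \cite{KL} gives a value of $1-\nu$ of order at most $\pi_{\min}^{1+2\zeta^{-1}}$. For $\mu=\mu_0$, our $1-\nu$ is of order $\lambda$, which is at least as large.

\item Lastly, three changes make the proof short. The inequality \eqref{eq:energy} absorbs the squared gradient into the descent term, so no partial gradient has to be estimated, and the noise enters only through a projection. Mislabeled samples are counted by Markov's inequality on the sample itself, which removes the wedge estimate. The local estimates hold on the whole Euclidean ball of radius $\sqrt k\,\kappa\rho$ around $\mb\beta^\star$, which contains $\mathcal N(\mb\beta^\star)$, so one recursion both confines the iterates and contracts the error.
\end{itemize}

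\section{Discussion}
\label{sec:discussion}

The convergence of GD for max-affine regression rests on three uniform properties of the sample. Cells and slabs receive about their expected share of points, small subsets carry little energy, and the noise has a small projection for every labeling. The remainder of the argument is deterministic. We have kept the radius and the sample size of \cite{KL} and do not claim that they are optimal. Initialization and the companion result of \cite{KL} on stochastic gradient descent are not treated here.

\appendix

\section{Tools}
\label{sec:tools}

We quote two textbook facts: the Sauer--Shelah bound for half-spaces and the Vapnik--Chervonenkis inequality.

\begin{lemma}[{\cite[Chapter~13]{DGL}}]
\label{lem:sauer}
Let $f_1,\dots,f_N$ be linear forms on $\R^r$ with $N\ge r$. As $\mb v$ ranges over $\R^r$, the set $\{i:f_i(\mb v)\ge0\}$ takes at most $(eN/r)^r$ values.
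\end{lemma}

\begin{lemma}[{\cite[Theorem~12.5]{DGL}}]
\label{lem:vc}
Suppose that a family $\mathcal F$ of sets cuts out at most $N$ different subsets from any $n$ points of $\R^d$. Let $\P_n(S):=|\{i:\mb x_i\in S\}|/n$. Then, for every $u>0$,
\[
\P\Big(\sup_{S\in\mathcal F}|\P_n(S)-\P(\mb x\in S)|>u\Big)\le8Ne^{-nu^2/32}.
\]
\end{lemma}

\noindent The following standard covering argument (see \cite[Chapter~4]{Ver}) serves for both the covariates and the noise.

\begin{lemma}
\label{lem:net}
Let $\mb w_1,\dots,\mb w_m\in\R^r$ be independent, with $\|\ip{\mb w_i}{\mb v}\|_{\psi_2}\le\tau$ for all $i$ and all unit $\mb v$. For $u>0$, with probability at least $1-e^{-u}$,
\[
\max_{\|\mb v\|_2=1}\sum_{i=1}^m\ip{\mb w_i}{\mb v}^2\le4\tau^2(m+2r+u).
\]
\end{lemma}
\begin{proof}
For a fixed unit $\mb v$, we have $\E\exp(\sum_i\ip{\mb w_i}{\mb v}^2/\tau^2)\le2^m$. Hence the sum exceeds $\tau^2(m+2r+u)$ with probability at most $e^{-2r-u}$. Take a union bound over a $\frac12$-net of the sphere with at most $5^r\le e^{2r}$ points. The square root of the sum is a seminorm in $\mb v$, so its maximum on the sphere is at most twice its maximum on the net.
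\end{proof}

\section{Supporting lemmas}
\label{sec:support}

From now on we abbreviate
\[
\pi:=\pi_{\min},\qquad q:=\pi^{1+1/\zeta},\qquad\varepsilon:=\sqrt{D/n}.
\]

\begin{lemma}
\label{lem:lambda}
Assumptions~\ref{as:subg} and \ref{as:anti} imply $\zeta\le1/2$ and $q/\log(e/\pi)\lesssim\lambda\le\pi/2$.
\end{lemma}
\begin{proof}
Some bounded interval contains the first coordinate of $\mb x$ with probability at least $1/2$. Cutting it into $m$ equal parts gives $1/(2m)=O(m^{-2\zeta})$ as $m\to\infty$, so $\zeta\le1/2$. Taking $\mb v=[\mb 0;1]$ in \eqref{eq:lambda} gives $\lambda\le\pi/2$.

For the lower bound, put $T=\eta\sqrt{\log(8/\pi)}$ and $b=1/(2+2T)$, and let $\mb v=[\mb u;w]$ be a unit vector. If $\|\mb u\|_2\le b$, then outside an event of probability at most $2e^{-T^2/\eta^2}=\pi/4$,
\[
|\ip{\mb\xi}{\mb v}|\ge|w|-T\|\mb u\|_2\ge1-(1+T)b=1/2.
\]
If $\|\mb u\|_2>b$, then Assumption~\ref{as:anti} gives $\P(\ip{\mb\xi}{\mb v}^2<b^2(\pi/4)^{1/\zeta}/\gamma)\le\pi/4$. Therefore $2\lambda/\pi\ge\frac14\wedge\big(b^2(\pi/4)^{1/\zeta}/\gamma\big)\gtrsim\pi^{1/\zeta}/\log(e/\pi)$.
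\end{proof}

\subsection{Uniform estimates}

Let $\mb P_{\mb\beta}$ be the orthogonal projection onto the range of $\mb A_{\mb\beta}$. A \emph{slab} is a set of the form $\{\mb w\in\R^d:|\ip{[\mb w;1]}{\mb v}|<b\}$.

\begin{lemma}
\label{lem:uniform}
Let $C_0:=512\vee32(\eta+2)^2$. Suppose that $n\ge3d$ and $\varepsilon^2\le\alpha\le1$. The following statements hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $S$ is any cell $\mathcal C_j(\mb\beta)$ or any slab, then $|\P_n(S)-\P(\mb x\in S)|\le C_0\varepsilon$.
\item[(b)] For $a\in\{\alpha,1\}$, all $I\subset[n]$ with $|I|\le an$, and all $\mb v\in\R^{d+1}$,
\[
\sum_{i\in I}\ip{\mb\xi_i}{\mb v}^2\le C_0\,an\log(e/a)\,\|\mb v\|_2^2.
\]
\item[(c)] For all $\mb\beta$, we have $\|\mb P_{\mb\beta}\mb z\|_2^2\le C_0\sigma^2D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first count the labelings of $n$ given points by models with $K=k+2$ pieces. These include the labelings by fewer pieces, since repeating the last piece changes no label. A labeling is determined by which of the $nK^2$ linear forms $\mb\beta\mapsto\ip{\mb\xi_i}{\mb\beta_j-\mb\beta_l}$ are nonnegative. Since $kd\le D\le n$, we have $eK\le3ek\le(n/d)^3$. By Lemma~\ref{lem:sauer}, the number of labelings is at most
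\begin{equation}
\label{eq:count}
\left(\frac{enK}{d+1}\right)^{K(d+1)}\le(n/d)^{24kd}\le e^{24D}.
\end{equation}

(a) A slab is the third cell of the model with pieces $\ip{\mb\xi}{\mb v}-b$, $-\ip{\mb\xi}{\mb v}-b$, and $0$. So Lemma~\ref{lem:vc} applies to cells and slabs together, with $N=Ke^{24D}\le e^{26D}$ and $u=C_0\varepsilon$. The failure probability is at most $e^{-2D}$.

(b) For each $a$, there are at most $(e/a)^{an}$ sets $I$. Apply Lemma~\ref{lem:net} to each of them with $\tau=\eta+2$ and $u=an\log(e/a)+2D$. Since $d\le D\le an$, we have $|I|+2(d+1)+u\le8an\log(e/a)$. The failure probability is at most $e^{-2D}$ for each $a$.

(c) Condition on the covariates. By \eqref{eq:count}, there are at most $e^{24D}$ matrices $\mb A_{\mb\beta}$. For each, let the columns of $\mb U$ be an orthonormal basis of its range, whose dimension is $r\le k(d+1)\le2D$. For unit $\mb v$, the variable $\ip{\mb z}{\mb U\mb v}$ is $\sigma$-sub-Gaussian, so its $\psi_2$-norm is at most $2\sigma$. Apply Lemma~\ref{lem:net} to the single vector $\mb U^\top\mb z$ with $u=26D$. This gives $\|\mb P_{\mb\beta}\mb z\|_2^2\le16\sigma^2\cdot31D$ for all $\mb\beta$, with failure probability at most $e^{-2D}$.

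Finally, $4e^{-2D}\le\delta$ because $D\ge1+\log(1/\delta)$.
\end{proof}

\subsection{Local estimates}

We use a bound $\alpha$ on the fraction of mislabeled samples and a squared slab width $s$, given by
\[
\alpha:=c_1q\sqrt\pi,\qquad s:=\frac1\gamma\left(\frac\alpha{3k^2}\right)^{1/\zeta}.
\]
Choose the absolute constants $c_1\in(0,1)$, then $R\le1/e$ and $C$, so that
\begin{equation}
\label{eq:constants}
8C_0\alpha\log\frac e\alpha\le\lambda,\qquad
\frac{2C_0k\rho^2}s\le\frac\alpha3,\qquad
C_0k^2\varepsilon\le\frac\alpha3,\qquad
\frac{4C_0\sigma^2\varepsilon^2}\lambda\le\kappa^2\rho^2.
\end{equation}
To see that this is possible, note that Lemma~\ref{lem:lambda} gives
\[
\frac{\alpha\log(e/\alpha)}\lambda\lesssim c_1\log(e/c_1)\cdot\sqrt\pi\log^2(e/\pi)\lesssim c_1\log(e/c_1).
\]
So a small $c_1$ gives the first inequality; fix such a $c_1$. For the other three, use $\rho\le R(q/k)^{1/\zeta}$, the sample size \eqref{eq:sample}, $1/\zeta\ge2$, and $k\le1/\pi$:
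\[
\frac{k\rho^2}{\alpha s}\lesssim R^2kq^{1/\zeta-3/2}\le R^2,\qquad
\frac{k^2\varepsilon}\alpha\lesssim\frac{q\sqrt{k/\pi}}{\sqrt C}\le\frac1{\sqrt C},\qquad
\frac{\sigma^2\varepsilon^2}{\lambda\kappa^2\rho^2}\le\frac{q^2}{C\lambda}\lesssim\frac1C.
\]
A small $R$ and a large $C$ therefore suffice. By \eqref{eq:constants} we also have $C_0\varepsilon\le\alpha\le\lambda/8\le\pi/16$, so Lemma~\ref{lem:uniform} applies with this $\alpha$.

\begin{lemma}
\label{lem:local}
Suppose that (a) and (b) of Lemma~\ref{lem:uniform} hold. Let $\mb\beta^\star$ satisfy \eqref{eq:truth}, and let $\mb h=\mb\beta-\mb\beta^\star$ satisfy $\|\mb h\|_2^2\le k\kappa^2\rho^2$. Put $\mb g:=(\mb A_{\mb\beta^\star}-\mb A_{\mb\beta})\mb\beta^\star$. Then
\[
\|\mb g\|_2^2\le\frac{\lambda n}4\|\mb h\|_2^2
\qquad\text{and}\qquad
\|\mb A_{\mb\beta}\mb h\|_2^2\ge\lambda n\|\mb h\|_2^2.
\]
\end{lemma}
\begin{proof}
Let $j_i$ and $j_i^\star$ be the labels of $\mb x_i$ under $\mb\beta$ and $\mb\beta^\star$, and let $M=\{i:j_i\ne j_i^\star\}$. Each label is a maximizer for its own model, so
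\[
0\le g_i=\ip{\mb\xi_i}{\mb\beta^\star_{j_i^\star}-\mb\beta^\star_{j_i}}\le\ip{\mb\xi_i}{\mb h_{j_i}-\mb h_{j_i^\star}}.
\]
Consequently,
\begin{equation}
\label{eq:gap}
\|\mb g\|_2^2\le2\sum_{j=1}^k\sum_{i\in M}\ip{\mb\xi_i}{\mb h_j}^2.
\end{equation}

We use \eqref{eq:gap} twice. First, (b) with $a=1$ gives the crude bound $\|\mb g\|_2^2\le2C_0nk\kappa^2\rho^2$. Thus at most $2C_0nk\rho^2/s$ indices have $g_i^2\ge\kappa^2s$. For every other $i\in M$, the point $\mb x_i$ lies in one of the slabs $\{\ip{\mb\xi}{\mb\beta_j^\star-\mb\beta_l^\star}^2<\kappa^2s\}$ with $j\ne l$. Each of these has probability at most $(\gamma s)^\zeta=\alpha/(3k^2)$, by Assumption~\ref{as:anti} and \eqref{eq:truth}. Hence (a) and \eqref{eq:constants} give
\[
\frac{|M|}n\le\frac{2C_0k\rho^2}s+k^2\left(\frac\alpha{3k^2}+C_0\varepsilon\right)\le\alpha.
\]
Now (b) applies to \eqref{eq:gap} with $a=\alpha$, and yields the first claim:
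\[
\|\mb g\|_2^2\le2C_0\alpha n\log(e/\alpha)\|\mb h\|_2^2\le\frac{\lambda n}4\|\mb h\|_2^2.
\]

For the second claim, fix $j$. By (a), at least $(\pi-\alpha)n$ indices have $j_i^\star=j$. Discard those in $M$. Discard also those with $\ip{\mb\xi_i}{\mb h_j}^2<2\lambda\|\mb h_j\|_2^2/\pi$, of which there are at most $(\pi/4+\alpha)n$ by \eqref{eq:lambda} and (a). At least $(3\pi/4-3\alpha)n\ge\pi n/2$ indices remain, and all of them have $j_i=j$. Therefore
\[
\sum_{i:\,j_i=j}\ip{\mb\xi_i}{\mb h_j}^2\ge\lambda n\|\mb h_j\|_2^2.
\]
Summing over $j$ proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Set $\mu_0=1/C_0$ and $C'=2\sqrt{C_0}$. We work on the event of Lemma~\ref{lem:uniform}, which does not depend on $\mb\beta^\star$, $\mb\beta^0$, or $\mu$.

Let $\mb h^t=\mb\beta^t-\mb\beta^\star$, and suppose that $\|\mb h^t\|_2^2\le k\kappa^2\rho^2$. This is true for $t=0$. Write $\mb A=\mb A_{\mb\beta^t}$, take $\mb g$ from Lemma~\ref{lem:local} with $\mb\beta=\mb\beta^t$, and put $\mb w=\mb g+\mb P_{\mb\beta^t}\mb z$. Since $\mb y=\mb A\mb\beta^\star+\mb g+\mb z$ and $\mb A^\top\mb z=\mb A^\top\mb P_{\mb\beta^t}\mb z$, the update \eqref{eq:gd} becomes
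\[
\mb h^{t+1}=\mb h^t-\frac\mu n\mb A^\top(\mb A\mb h^t-\mb w).
\]
Lemma~\ref{lem:uniform}(b) with $a=1$, applied to each block, gives $\mu\|\mb A\|^2\le\mu C_0n\le n$. Expanding the square, we obtain
\begin{equation}
\label{eq:energy}
\begin{aligned}
\|\mb h^{t+1}\|_2^2
&\le\|\mb h^t\|_2^2-\frac{2\mu}n\ip{\mb A\mb h^t}{\mb A\mb h^t-\mb w}+\frac\mu n\|\mb A\mb h^t-\mb w\|_2^2\\
&=\|\mb h^t\|_2^2-\frac\mu n\|\mb A\mb h^t\|_2^2+\frac\mu n\|\mb w\|_2^2.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:local} and Lemma~\ref{lem:uniform}(c),
\[
\|\mb A\mb h^t\|_2^2\ge\lambda n\|\mb h^t\|_2^2
\qquad\text{and}\qquad
\|\mb w\|_2^2\le\frac{\lambda n}2\|\mb h^t\|_2^2+2C_0\sigma^2D.
\]
Therefore
\begin{equation}
\label{eq:recursion}
\|\mb h^{t+1}\|_2^2\le\nu^2\|\mb h^t\|_2^2+(1-\nu^2)\,\frac{4C_0\sigma^2\varepsilon^2}\lambda,\qquad\nu^2=1-\frac{\mu\lambda}2\in(0,1).
\end{equation}
By \eqref{eq:constants}, the right-hand side is a convex combination of two numbers that are at most $k\kappa^2\rho^2$. Hence $\|\mb h^{t+1}\|_2^2\le k\kappa^2\rho^2$, and \eqref{eq:recursion} holds for all $t$ by induction. Iterating it gives
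\[
\|\mb h^t\|_2^2\le\nu^{2t}\|\mb h^0\|_2^2+\frac{4C_0\sigma^2D}{\lambda n}.
\]
Taking square roots proves \eqref{eq:main}.\qed

\section{Discussion on the error bound of \cite[Theorem~2.1]{KL}}
\label{sec:lower}

Write the noise term as $B\sigma\sqrt{D/n}$. Theorem~\ref{thm:main} has $B=C'\lambda^{-1/2}$, while \cite{KL} states $B=C'k^{3/2}$. We first record a case where the former implies the latter.

\begin{remark}
\label{rem:gauss}
For $\mb x\sim\mathrm{Normal}(\mb 0,\mb I_d)$ we have $\lambda\ge\pi^3/128$, so $\lambda^{-1/2}\lesssim k^{3/2}$ when $\pi\gtrsim1/k$. Indeed, for a unit vector $\mb v=[\mb u;w]$, the law $\mathrm{Normal}(w,\|\mb u\|_2^2)$ of $\ip{\mb\xi}{\mb v}$ has density at most $1$ on $[-\frac14,\frac14]$. This is clear if $\|\mb u\|_2\ge\frac12$. Otherwise the mean is at distance more than $\frac12$ from that interval, and a normal density is at most $1/(2r)$ at distance $r$ from its mean. Thus $\P(|\ip{\mb\xi}{\mb v}|<\pi/8)\le\pi/4$.
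\end{remark}

In general the printed coefficient is too small. Inequality (b) in Step~3 of the proof in \cite{KL} replaces a factor of order $1/q$ by $1/\pi_{\max}$, where $\pi_{\max}$ is the largest cell probability. However, $q\le\pi_{\max}$, and their ratio can be arbitrarily small. The following application of Le Cam's two-point method shows that no other argument can give that coefficient. In it, the step size may depend on the data and on the cell probabilities, which covers the choice made in \cite{KL}.

\begin{proposition}
\label{prop:lower}
Fix $d=1$, $k\ge2$, $\pi\in(0,1/k]$, $\kappa=1$, and $\rho,\sigma,B>0$. Let $z_i\sim\mathrm{Normal}(0,\sigma^2)$, and let $x$ satisfy Assumptions~\ref{as:subg} and \ref{as:anti}. Choose $L$ with $\P(x>L)=\pi$, and put
\[
\Lambda:=\frac{\E(x-L)_+^2}{1+L^2}.
\]
Suppose that for all large $n$ and $\delta=n^{-k}$, every $\mb\beta^\star$ satisfying \eqref{eq:truth} and every $\mb\beta^0\in\mathcal N(\mb\beta^\star)$ give
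\[
\P\Big(\limsup_{t\to\infty}\|\mb\beta^t-\mb\beta^\star\|_2\le B\sigma\sqrt{D/n}\Big)\ge1-\delta.
\]
Then $B^2\ge1/(14\Lambda)$.
\end{proposition}

\noindent For this $\delta$ and large $n$ we have $D\le3k\log n$. So the sample size condition \eqref{eq:sample} holds for all large $n$, whatever the constants $C$ and $R$ are.

\begin{proof}
The law of $x$ has no atoms, so there are $L_1<\dots<L_{k-1}=L$ with $\P(x>L_j)=(k-j)\pi$. For $\Delta>0$, let $\mb\beta^\star$ and $\tilde{\mb\beta}$ be the parameters of the max-affine functions
\[
f(x)=\sum_{j=1}^{k-1}(x-L_j)_+\qquad\text{and}\qquad\tilde f(x)=f(x)+\Delta(x-L)_+,
\]
with the pieces ordered by slope. They have the same cells, and both satisfy \eqref{eq:truth}. They differ only in the last block, by $\Delta[1;-L]$. Put $r=B\sigma\sqrt{3k\log(n)/n}$, and choose $\Delta$ so that $\|\tilde{\mb\beta}-\mb\beta^\star\|_2=3r$. For large $n$, the starting point $\mb\beta^0=\mb\beta^\star$ lies in both neighborhoods.

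Let $Q$ and $\tilde Q$ be the laws of the data under the two models. Let $E$ be the set of data for which GD started at $\mb\beta^0$ satisfies $\limsup_t\|\mb\beta^t-\mb\beta^\star\|_2\le r$. The hypothesis gives $Q(E^c)\le n^{-k}$ and $\tilde Q(E)\le n^{-k}$. The Kullback--Leibler divergence is
\[
\mathrm{KL}(Q\,\|\,\tilde Q)=\frac{n\Delta^2\,\E(x-L)_+^2}{2\sigma^2}=\frac{27}2B^2\Lambda\,k\log n.
\]
The Bretagnolle--Huber inequality \cite[Theorem~2.2(iii)]{Tsy} states that $Q(E^c)+\tilde Q(E)\ge\frac12\exp(-\mathrm{KL}(Q\,\|\,\tilde Q))$ for every event $E$. Thus $4n^{-k}\ge n^{-27B^2\Lambda k/2}$ for all large $n$, which forces $27B^2\Lambda/2\ge1$.
\end{proof}

\noindent\textbf{Failure of the printed coefficient: }
Take $k=2$ and $x\sim\mathrm{Normal}(0,1)$. Then $L\ge0$ and $\P(x>L+u)\le\pi e^{-u^2/2}$ for $u\ge0$. Integrating against $2u\,du$ gives $\Lambda\le2\pi_{\min}$. So $B^2\ge1/(28\pi_{\min})$, which rules out $B=C'k^{3/2}$ as $\pi_{\min}\to0$.

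\medskip
\noindent\textbf{Optimality of the coefficient in Theorem~\ref{thm:main}: }
Fix $\zeta\in(0,1/2]$, $k\ge2$, and $\pi\le1/k$. Put $L=\sqrt{\log(e/\pi)}$ and $w=\pi^{1/(2\zeta)}$. Let $x$ be uniform on $[-1,0]$ with probability $1-\pi$, and uniform on $[L,L+w]$ with probability $\pi$. Since $w\le L$,
\[
\E e^{x^2/16}\le e^{1/16}+\pi e^{L^2/4}<2,
\]
so Assumption~\ref{as:subg} holds with $\eta=4$. An interval of length $l\le1$ has probability at most $l+\pi(l/w)^{2\zeta}\le2l^{2\zeta}$, and the last bound is trivial for $l>1$. So Assumption~\ref{as:anti} holds with $\gamma=2^{2+1/\zeta}$. Neither constant depends on $k$ or $\pi$. Finally, $\Lambda\le\pi w^2/L^2=q/\log(e/\pi)$, and Proposition~\ref{prop:lower} gives
\[
B^2\ge\frac1{14}\,\pi_{\min}^{-(1+\zeta^{-1})}\log(e/\pi_{\min}).
\]
This matches \eqref{eq:main} and \eqref{eq:lambdabound} up to an absolute constant.

\begin{remark}
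\label{rem:nu}
The rate $\nu$ cannot be independent of $\pi_{\min}$ either. Take $k=2$, $\sigma=0$, and $f(x)=(x-L)_+$. Almost surely the labels are constant near $\mb\beta^\star$. One step of GD there multiplies the error by $\mb I-\mu\mb H$, where $\mb H=\mb A_{\mb\beta^\star}^\top\mb A_{\mb\beta^\star}/n$. Hence the bound at $t=1$ requires $\|\mb I-\mu\mb H\|\le\nu<1$. As $n\to\infty$, the Rayleigh quotient of $\mb H$ at $[0;1]$ in the first block tends to $1-\pi\ge1/2$, and that at $[1;-L]$ in the second block tends to $\Lambda$. Therefore $\mu\le4+o(1)$ and $\nu\ge1-4\Lambda-o(1)$.
\end{remark}

\end{document}
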